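# Chiral random matrix statistics at fixed topology for the large-N overlap Dirac operator with small plaquettes and a nonzero condensate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the overlap Dirac operator of four-dimensional U(N), SU(N) or Sp(N) gauge theory on a fixed lattice of $V$ sites, with a smooth loop action, a fixed number of light dynamical quarks and a fixed topological charge $\nu$. We make two assumptions as $N\to\infty$: all plaquettes stay within a small, lattice-dependent distance of the identity in operator norm, and the chiral condensate tends to a constant $\Sigma>0$. We prove that the smallest Dirac eigenvalues, multiplied by $NV\Sigma$, then converge jointly to those of the massive chiral Gaussian ensemble of index $|\nu|$. The ensemble is unitary for U(N) and SU(N), and orthogonal for Sp(N), the family that contains two-color QCD. As an application, we verify both assumptions for every $\nu$ in a quenched single-site model.

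## 1 Introduction

Chiral random matrix theory (RMT) predicts the joint law of the smallest Dirac eigenvalues of a gauge theory with broken chiral symmetry [1, 2]. Its inputs are the condensate $\Sigma$, the Dyson index $\beta$, the topological charge $\nu$ and the scaled quark masses. The distributions of individual eigenvalues can be computed [3]. Fuji, Kanamori and Nishigaki [4] expressed them through Janossy densities and fitted them to SU(2) lattice data in order to measure $\Sigma$. Every such fit assumes that the gauge theory and the matrix model have the same microscopic spectrum.

The data of [4] came from staggered fermions with strong taste breaking, and were compared with the symplectic ensemble at $\nu=0$. For continuum SU(2) quarks the predicted ensemble is orthogonal and depends on $\nu$. To see this on a lattice one needs an operator with an exact index, such as the overlap operator [5], for which there is good numerical evidence [6]. Narayanan and Neuberger [7] conjectured that RMT becomes exact for this operator, sector by sector, as $N\to\infty$ at fixed volume. Their hypothesis underlies current determinations of the large-$N$ condensate [8].

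The theoretical support comes from effective field theory [9] and from universality within invariant matrix models [10]. Rigorous results for the smallest singular values cover independent entries [11] and sums of independently rotated matrices [12]. Interacting multi-matrix models have been treated perturbatively [13], and bulk universality was recently proved for polynomials in Wigner matrices [14]. None of these applies here. The links interact, the operator is a nonpolynomial function of them, and the measure is conditioned on its index.

In this paper we prove the conjecture of [7] for nearly flat gauge fields. On a fixed lattice, suppose that the plaquettes are close enough to the identity and that the condensate is positive. Then the low spectrum converges to the massive chiral ensemble with the continuum values of $\beta$ and $\nu$, on the scale set by the condensate (Theorem 1). The required closeness depends on the lattice size. The natural setting is therefore that of volume-reduced models [15], where weak coupling is approached on a fixed small lattice. We do not reach the couplings and volumes simulated in [7].

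The proof has three parts.

1. A Fierz identity shows that any two low modes of opposite chirality are coupled by fluctuations of the links.
2. A positive condensate makes the trace of $|D|^{-1}$ diverge logarithmically. In a Ward identity this divergence forces every local observable to act as a scalar on the low modes of each chirality, including the topological zero modes.
3. The Schwinger–Dyson equations then reduce to the loop equations of the chiral ensemble, whose solution is unique by a maximum principle.

The general route from eigenvector equidistribution to loop equations and then to uniqueness is that of Bourgade and Huang [16] and of [14], who treat the bulk and soft edge. We use none of their theorems, and we need no local law as input.

Section 2 states the theorem and characterizes the RMT limit. Section 3 describes the response of low modes to the links, and Section 4 derives the Ward identities and their consequences. Section 5 completes the proof. Section 6 gives an unconditional example, and Section 7 concludes. Two technical proofs and the modifications for SU(N) are in the appendices.

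## 2 Chiral random matrix ensembles and the overlap operator

### 2.1 Gaussian chiral ensembles and the microscopic limit

Let $\beta\in\{1,2\}$, $\nu\in\mathbb Z$ and $\mu_1,\dots,\mu_{N_f}>0$. The squared scaled eigenvalues $y_k=\zeta_k^2$ of the massive chiral Gaussian ensemble of size $n$ have density proportional to

$$
\prod_{k=1}^n\Big(y_k^{\,a}e^{-\beta y_k/8n}\prod_{f=1}^{N_f}(y_k+\mu_f^2)\Big)\prod_{k<l}|y_k-y_l|^\beta,\qquad a=\frac{\beta(|\nu|+1)}2-1 .
\tag{2.1}
$$

The microscopic limit is the limit in law of $\zeta_1\le\zeta_2\le\cdots$ as $n\to\infty$. The normalization is that of [4].

### 2.2 Gauge ensembles at fixed topological charge

Take the periodic lattice $(\mathbb Z/L\mathbb Z)^4$ with $L\ge1$ and $V=L^4$. Its links $U_e$ belong to U(N) or SU(N), in which case $\beta=2$, or to Sp(N), in which case $\beta=1$. Recall that Sp(1) = SU(2). Let $T_\mu$ be the covariant shifts on fundamental spinors, fix $0<M<2$, and put

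$$
H_W=\gamma_5\Big(4-M-\tfrac12\sum_\mu\big[(1-\gamma_\mu)T_\mu+(1+\gamma_\mu)T_\mu^*\big]\Big),
$$

$$
D=\tfrac12(1+\gamma_5\operatorname{sgn}H_W),\qquad H=\gamma_5D .
$$

The index is $-\frac12\operatorname{tr}\operatorname{sgn}H_W$. The operator $H^2=D^*D$ commutes with $\gamma_5$. We write $\lambda_1^2\le\lambda_2^2\le\cdots$ for its eigenvalues on the chirality with fewer zero modes. The other chirality has the same eigenvalues, except that $|\nu|$ of them move from 1 to 0 in the sector of index $\nu$.

We allow any gauge action of the form

$$
S=N^2\,\mathcal F(w_1,\dots,w_q),\qquad w_i=\frac1N\operatorname{Re}\sum_{\mathcal C}c_i(\mathcal C)\operatorname{tr}U_{\mathcal C},\qquad \sum_{\mathcal C}|c_i(\mathcal C)||\mathcal C|^2<\infty .
\tag{2.2}
$$

Here $\mathcal C$ runs over closed loops of length $|\mathcal C|$, and the smooth function $\mathcal F$ and the coefficients are independent of $N$. This includes the Wilson action, smooth functions of the plaquette, and double-trace deformations.

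Fix $N_f\ge0$ and $\hat m_f>0$, and put $m_f=\hat m_f/NV$. Let $\mathbb P$ be the probability measure proportional to

$$
\mathbf 1\{\text{index}=\nu\}\;e^{-S}\prod_{f=1}^{N_f}\det\big[(1-m_f)D+m_f\big]\prod_e dU_e .
\tag{2.3}
$$

Up to a constant, each determinant equals $\prod_k(\lambda_k^2+\tilde m_f^2)$, with $\tilde m_f^2=m_f^2/(1-m_f^2)$. The condensate at valence mass $\eta$ is

$$
\Sigma_N(\eta)=\frac1{NV}\operatorname{tr}\frac{\eta}{H^2+\eta^2}.
$$

**Theorem 1.** *For every $L$ and $M$ there is $\varepsilon_0>0$ with the following property. Fix the action, $\nu$ and the $\hat m_f$, and suppose that as $N\to\infty$:*

*(A) with probability tending to one, every plaquette satisfies $\|1-U_p\|\le\varepsilon_0$;*

*(B) there are $\eta_j\downarrow0$ such that each $\Sigma_N(\eta_j)$ converges in probability to a constant, and these constants tend to some $\Sigma\in(0,\infty)$.*

*Then the variables $\zeta_k=NV\Sigma\lambda_k$, $k\ge1$, converge in finite-dimensional distributions to the microscopic limit of (2.1) with $\mu_f=\Sigma\hat m_f$.*

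The constant $\varepsilon_0$ comes from a compactness argument and is not explicit. At large $N$, condition (A) does not restrict $\nu$; see Section 6.

### 2.3 Loop equations at the hard edge

For a configuration $(y_k)$ in $[0,\infty)$ put $R(\theta)=\sum_k(y_k+\theta)^{-1}$. Let $w\ge0$ be bounded and compactly supported in $(0,\infty)$, with $\int w>0$. Define $F_w=\exp(-\int w(t)R(t)\,dt)$ and

$$
\begin{aligned}
\mathcal R_w(\theta)={}&\frac\beta2\theta R(\theta)^2+aR(\theta)+\Big(1-\frac\beta2\Big)\sum_k\frac{\theta}{(y_k+\theta)^2}-\frac\beta8\\
&+\sum_k\frac{y_k}{y_k+\theta}\Big[\sum_f\frac1{y_k+\mu_f^2}+\int\frac{w(t)\,dt}{(y_k+t)^2}\Big].
\end{aligned}
\tag{2.4}
$$

The product of $F_w$ with any power of $R(1)$ is bounded.

**Proposition 2.** *Suppose a sequence of random finite configurations has $R(1)$ tight and satisfies $\mathbb E F_w\mathcal R_w(\theta)\to0$ for all $w$ and $\theta>0$. Then it converges in law to the microscopic limit of (2.1), which has no point at zero.*

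*Proof.* Integrate the vector field $\sum_k\frac{y_k}{y_k+\theta}\partial_{y_k}$ by parts in (2.1). This gives $\mathbb EF_w[\mathcal R_w(\theta)+\beta\theta R(\theta)/8n]=0$, also for $w=0$. The case $w=0$ bounds $\mathbb ER(1)^2$. So the Gaussian ensemble satisfies the hypotheses, and it suffices to prove that they determine the limit.

The measures $\sum_k\delta_{y_k}/(1+y_k)$ on $[0,\infty]$ form a tight sequence. Every term of (2.4) is a continuous function of this measure, so any subsequential limit satisfies $\mathbb EF_w\mathcal R_w(\theta)=0$.

Let $z$ be the number of points of the limit at zero. As $\theta\downarrow0$,

$$
\theta\mathcal R_w(\theta)\to\tfrac\beta2\,z(z+|\nu|),
$$

and the left side is dominated by a multiple of $(1+R(1))^2$. Hence $z=0$ almost surely.

By dominated convergence we may now take $w=\sum_f\mathbf 1_{(0,\mu_f^2]}+\frac\beta2\sum_{b=1}^s\mathbf 1_{(0,\theta_b]}$. Let $Z_s(\theta_1,\dots,\theta_s)$ be $\mathbb EF_w$ divided by its value at $s=0$. The identity at $\theta=\theta_1$ becomes

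$$
\theta_1\partial_1^2Z_s-(a+N_f)\partial_1Z_s+\frac\beta2\sum_{b\ne1}\theta_b\frac{\partial_1Z_s-\partial_bZ_s}{\theta_1-\theta_b}=\frac{\beta^2}{16}Z_s .
\tag{2.5}
$$

This is a system of Muirhead's type [17]. The function $Z_s$ is symmetric, bounded and continuous on $[0,\infty)^s$, and smooth in the interior. It equals $Z_{s-1}$ on each face, and $Z_0=1$.

Suppose two limits have the same $Z_{s-1}$, and let $Y$ be the difference of their functions $Z_s$. For $\delta>0$, a positive maximum of $Y-\delta\sum_b\theta_b$ is attained in the interior. At that point all $\partial_bY$ equal $\delta$, and the Hessian is nonpositive. Each quotient in (2.5), applied to $Y$, vanishes if $\theta_b\ne\theta_1$ and equals $\frac12(\partial_1-\partial_b)^2Y\le0$ otherwise. Since $a\ge-\frac12$, we get $\beta^2Y/16\le\delta/2$ there. Letting $\delta\downarrow0$ and exchanging the two limits gives $Y=0$.

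Thus all $Z_s$ are determined. They are the joint moments of the bounded variables $\exp(-\frac\beta2\int_0^\theta R)$, which determine the configuration. The moments are taken under the limit law tilted by the positive weight $\exp(-\sum_f\int_0^{\mu_f^2}R)$. So the tilted law is unique, and hence so is the original one. ∎

## 3 Response of the low modes to the gauge field

We treat U(N) and Sp(N); Appendix C covers SU(N). Constants implied by $\lesssim$ are independent of $N$.

### 3.1 Observables

For U(N), a Weyl spinor at one site is a complex $N\times2$ matrix. For Sp(N) we restrict to the real subspace fixed by the antiunitary symmetry, where a Weyl spinor is a column in $\mathbb H^N$. In both cases $\gamma_\mu$ exchanges the chiralities and multiplies on the right by a unit quaternion $e_\mu$ or its conjugate.

Collecting sites and chiralities, a fermion field is a matrix with $N$ rows over $\mathbb F=\mathbb C$ or $\mathbb H$. These matrices form a real Hilbert space $\mathcal H$ of dimension $8NV$, with $\langle y,n\rangle=\operatorname{Re}\operatorname{tr}y^*n$. Color acts on the left. Spin and position act on the right, through an algebra $\mathfrak B$ that does not depend on $N$. We write $(y,n)$ for the complex inner product if $\beta=2$, and for $\langle y,n\rangle$ if $\beta=1$.

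The real trace on $\mathcal H$ is $\operatorname{Tr}$, and $\|\cdot\|_1$ and $\|\cdot\|_{\rm HS}$ are the trace and Hilbert–Schmidt norms. We have

$$
\operatorname{Tr}f(H^2)=\beta\Big[2\sum_kf(\lambda_k^2)+|\nu|f(0)-|\nu|f(1)\Big].
\tag{3.1}
$$

Put $\Gamma_\pm=(1\pm\gamma_5)/2$ and $P_\pm=(1\pm\operatorname{sgn}H_W)/2$, and abbreviate $\Gamma=\Gamma_+$, $P=P_+$. Then

$$
H=P-\Gamma_-=\Gamma-P_- ,
$$

and $H^2$ commutes with $\Gamma$ and $P$. Every statement below has a mirror image in which all the signs $\pm$ are exchanged.

Let $\Omega$ be the set of configurations, for any $N$, with $\|1-U_p\|<2\varepsilon_0$ for all $p$. Let $\Omega_1\subset\Omega$ be the event in (A). For small $\varepsilon_0$, $H_W^2$ is bounded below on $\Omega$ by a positive constant [18]. The index is then locally constant on $\Omega$, and $P$ is given by a geometrically convergent binomial series in $H_W^2$.

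Let $\mathcal C$ be the closure of the $*$-polynomials in the links with coefficients in $\mathfrak B$, under the norm $\|C\|=\sup_{U\in\Omega}\|C(U)\|$. Write $\partial_{e,X}$ for the derivative along $U_e\mapsto e^{tX}U_e$. Let $\mathcal A$ consist of the continuously differentiable $C\in\mathcal C$ for which

$$
\partial_{e,X}C=\sum_jL_jXR_j,\qquad L_j,R_j\in\mathcal C,\qquad \sum_j\|L_j\|\|R_j\|<\infty .
$$

Define $\|C\|_{\mathcal A}$ as $\|C\|$ plus the infimum of these sums, added over $e$. This makes $\mathcal A$ a Banach algebra with $\|C^k\|_{\mathcal A}\le k\|C\|^{k-1}\|C\|_{\mathcal A}$. By the Neumann series, a uniformly positive element has its inverse in $\mathcal A$. Also $P\in\mathcal A$, and its first and second derivatives have expansions of the above kind whose factors have summable products of $\mathcal A$-norms.

We call a random element $B\in\mathcal A$ *controlled* if $B=\sum_kc_kB_k$, where $|c_k|\le1$ are random real numbers and $(B_k)$ is a fixed sequence with $\sum_k\|B_k\|_{\mathcal A}<\infty$. Sums and products of controlled elements are controlled. The coefficients $c_k$ are never differentiated. We prove linear identities for each $B_k$, with errors bounded in $L^2$, and then add them.

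### 3.2 Covariance of the link fluctuations

Let $X_a$ be an orthonormal basis of the Lie algebra, and $b$ an orthonormal basis of the matrices that represent $\mathfrak B$. For fermion fields, $yn^*$ is an $N\times N$ matrix, and

$$
\sum_a\langle y,X_an\rangle\langle y',X_an'\rangle=\tfrac12\langle yn^*,\,y'n'^*-n'y'^*\rangle,
$$

$$
\langle yn^*,y'n'^*\rangle=\sum_b\langle yb,y'\rangle\langle nb,n'\rangle .
\tag{3.2}
$$

From now on the index $a$ in $\partial_a$ also runs over the links, and $\Delta=\sum_a\partial_a^2$.

The derivative of a projection is off-diagonal. Using the binomial series, write $P(\partial_{e,X}P)P_-=\sum_jL_jXR_j$ with $L_j=PL_j$ and $R_j=R_jP_-$. Set

$$
\Xi_e(y,n)=\sum_j\big[(L_j^*y)(R_jn)^*-(R_jy)(L_j^*n)^*\big].
$$

Then $\langle y,\partial_{e,X}P\,n\rangle=\langle\Xi_e(y,n),X\rangle$ and $\Xi(n,y)=-\Xi(y,n)^*$. The tensor $\Xi=(\Xi_e)_e$ vanishes if $y$ and $n$ both lie in $\operatorname{Ran}P$ or both in $\operatorname{Ran}P_-$. For $\beta=2$ it is linear in $y$ and antilinear in $n$.

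By (3.2) there are $C_i,C_i'\in\mathcal A$, with $\sum_i\|C_i\|_{\mathcal A}<\infty$ and $\|C_i'\|_{\mathcal A}\le1$, such that

$$
\tfrac12\langle\Xi(y,n),\Xi(y',n')\rangle=\langle y,\Theta(n,n')y'\rangle=\langle n,\Theta(y,y')n'\rangle,
$$

$$
\Theta(n,n')=\sum_i\langle n,C_i'n'\rangle\,C_i .
\tag{3.3}
$$

Consequently

$$
\sum_a\langle y,\partial_aP\,n\rangle\langle y',\partial_aP\,n'\rangle=\langle y,\Theta(n,n')y'+\Theta(n,y')n'\rangle .
\tag{3.4}
$$

For an operator $Y$ put $\Theta[Y]=\sum_i\operatorname{Tr}(Y^*C_i')\,C_i$. Decomposing $Y$ into operators of rank one gives

$$
\sum_a\partial_aP\,Y\,\partial_aP=\Theta[Y]+\sum_iC_iY^*C_i',\qquad \Big\|\sum_a\partial_aP\,Y\,\partial_aC\Big\|\lesssim\|Y\|_1\|C\|_{\mathcal A}.
\tag{3.5}
$$

Finally, define

$$
Q=N^{-1}(\Delta P-\nabla S\cdot\nabla P).
$$

By (3.2) and (2.2), $Q$ is a controlled element plus an operator of norm $O(1/N)$.

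### 3.3 Nondegeneracy

The seminorm $|y|_*=|Hy|+|\Gamma y|$ is small for a low mode of negative chirality. It equals $2|\Gamma y|$ on $\operatorname{Ran}P$.

**Lemma 3.** *There are $\varepsilon_0,\delta_0>0$, depending only on $L$ and $M$, for which the following holds. Let $U\in\Omega$, and let $n=\Gamma n$ be a unit vector with $|Hn|\le\delta_0$. Then for all $y,w$,*

$$
|y|+|w|\lesssim\|\Xi(n,y)+\Xi(w,n)\|+|y|_*+|w|_* .
\tag{3.6}
$$

*If in addition $n'=\Gamma n'$ and $(n,n')=0$, then*

$$
|y||n'|\lesssim\|\Xi(y,n')+\Xi(w,n)\|+|y|_*|n'|+|w|_*+|y||Hn'| .
\tag{3.7}
$$

The proof is in Appendix A. This lemma fixes $\varepsilon_0$ in Theorem 1.

For $n$ as in the lemma, define

$$
E=\big[P(\Theta(n,n)+\Gamma)P+P_-\big]^{-1}P,\qquad\text{so that}\qquad P\big(\Theta(n,n)+\Gamma\big)E=P .
\tag{3.8}
$$

The bracket is uniformly positive at every configuration $U'\in\Omega$. To see this, apply (3.6) with $y=0$ to $U\oplus U'$, placing $n$ and $w$ in different summands. Thus $E\in\mathcal A$.

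Moreover, $E$ is controlled. Indeed, the sequences $t_i=\langle n,C_i'n\rangle$ lie in a compact subset of $[-1,1]^{\mathbb N}$ on which the positivity persists. Near each point of this set, the Neumann series in the variation of the $t_i$ converges absolutely in $\mathcal A$. Finitely many neighborhoods cover the set.

## 4 Ward identities and the low-lying eigenvectors

We now assume (A) and (B). By thinning the sequence, we arrange that $\eta_1$ is small and $\eta_{j+1}\le\eta_j/2$. We use three kinds of valence mass $m$:

- *fixed*: $m=\eta_j$;
- *mesoscopic*: $m=m_N\to0$, so slowly that $\Sigma_N(m_N)\to\Sigma$ in probability and $Nm_N^2\to\infty$;
- *microscopic*: $m=\sqrt\theta/NV\Sigma$, with $\theta>0$ fixed.

Put

$$
p_m=\frac{m^2}{H^2+m^2},\qquad g_m=\frac{mH}{H^2+m^2},\qquad s=\frac{p_m}m,\qquad k=\frac{g_m}m,
$$

$$
\ell=\ell_m=\tfrac12\operatorname{Tr}\log(H^2+m^2),\qquad r=N^{-2}\operatorname{Tr}(H^2+m^2)^{-1}.
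$$

Then $\|s\|_{\rm HS}^2+\|k\|_{\rm HS}^2=N^2r$, and $r\to0$ for the first two kinds of mass. Since $\partial H=\partial P$, we have $\partial\ell=\operatorname{Tr}(k\,\partial P)$ and

$$
m\,\partial g_m=p_m\,\partial P\,p_m-g_m\,\partial P\,g_m,\qquad m\,\partial p_m=-p_m\,\partial P\,g_m-g_m\,\partial P\,p_m .
\tag{4.1}
$$

### 4.1 Two integrations by parts

On $\Omega$, the measure (2.3) has density proportional to $e^{-\mathcal V_0}$, where $\mathcal V_0=S-\beta^{-1}\sum_f\ell_{\tilde m_f}$. Let $\mathcal L=\Delta-\nabla\mathcal V_0\cdot\nabla$. By (4.1) and (3.5),

$$
\mathcal L\ell=\operatorname{Tr}(s\Theta[s])-N^2c_m+\sum_i\operatorname{Tr}(sC_isC_i'-kC_ikC_i')+\frac1\beta\sum_f\nabla\ell_{\tilde m_f}\cdot\nabla\ell,
\tag{4.2}
$$

where

$$
c_m=N^{-2}\operatorname{Tr}(k\Theta[k])-N^{-1}\operatorname{Tr}(kQ).
$$

We also introduce a pseudofermion [19]. Given $U$, let $\phi$ be a centered Gaussian vector in $\operatorname{Ran}\Gamma$ with covariance $G=\Gamma(H^2+m^2)^{-1}$. Put

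$$
n=\phi/|\phi|,\qquad \Lambda=1+\sqrt r+|\phi|/N .
$$

Then $\mathbb E(\Lambda^2|U)\lesssim1+r$. For $m\le\eta_j$, assumption (B) and the law of large numbers give $|\phi|^2\gtrsim N/\eta_j$ and $|H\phi|^2\lesssim N$, with probability tending to one. So Lemma 3 applies to $n$ with probability tending to one, and $|Hn|\to0$ in probability if $m\to0$.

The Paley–Zygmund inequality gives $|B\phi|^2\ge\frac12\mathbb E(|B\phi|^2|U)$ with conditional probability at least $1/12$. Combining this with Markov's inequality for $|\phi|^2$, we get

$$
\|BG^{1/2}\|_{\rm HS}^2\lesssim\operatorname{Tr}G\;\mathbb E(|Bn|^2\,|\,U)
\tag{4.3}
$$

for any operator $B$ determined by $U$.

Define

$$
h(C)=h_m(C)=N^{-1}\operatorname{Tr}(PCG),\qquad \mathcal M(B)=N^{-1}\sum_a\partial_aP\,\partial_aB .
$$

We shall use three elementary facts:

$$
h(C)=h(PC),\qquad |h(\Gamma C)|\le N^{-1}\|C\|_1,\qquad \|\mathcal M(B)\|\lesssim\|B\|_{\mathcal A}.
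\tag{4.4}
$$

Also $N^{-1}\operatorname{Tr}(kC)$ is the difference of $h(C^*)$ and its mirror image.

Let $\chi$ be a smooth cutoff supported in $\Omega$, with $\chi=1$ and $\nabla\chi=0$ on $\Omega_1$, and $|\nabla\chi|^2\lesssim N$. Put $\mathcal L_\chi\ell=\chi\mathcal L\ell+\nabla\chi\cdot\nabla\ell$.

**Lemma 4.** *The following hold with constants independent of $m\gtrsim1/N$.*

*(a) We have*

$$
\mathbb E\Big[\frac{\mathcal L_\chi\ell}{N^2(1+r)}\Big]^2\lesssim\mathbb E\frac r{1+r}.
$$

*(b) For fixed $B,B'\in\mathcal A$, on $\Omega_1$,*

$$
\begin{aligned}
h\big(\Theta(n,B'n)B+\Theta(n,Bn)B'\big)={}&\langle\mathcal M(B)n,B'n\rangle+\langle Bn,\mathcal M(B')n\rangle\\
&+\langle Bn,QB'n\rangle+\Lambda\,\mathcal E(B,B').
\end{aligned}
\tag{4.5}
$$

*Here $\mathcal E$ is bilinear and*

$$
\|\mathcal E(B,B')\|_{L^2}\lesssim\|\mathbf 1_\Omega Bn\|_{L^4}\|B'\|+N^{-1/2}\|B\|_{\mathcal A}\|B'\|_{\mathcal A}.
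$$

*If $N_f=0$ and $m$ is fixed, then $\Lambda\,\mathcal E(B,B')\to0$ in probability.*

The proof is in Appendix B.

### 4.2 A priori bounds

**Lemma 5.** *For each of the three kinds of mass there is an event of probability tending to one on which $h(C)/\Lambda$ has $L^2$ norm $\lesssim\|C\|_{\mathcal A}$ for all $C\in\mathcal A$. The constant is independent of $m$. For microscopic masses, $r$ is tight.*

*Proof.* Work on the event where $U\in\Omega_1$ and $|Hn|\le\delta_0$. Consider the real-linear map

$$
y\mapsto P[\Theta(n,n)y+\Theta(n,y)n+\Gamma y]
$$

on $\operatorname{Ran}P$. Its quadratic form is $\frac14\|\Xi(y,n)+\Xi(n,y)\|^2+|\Gamma y|^2$, which is $\gtrsim|y|^2$ by (3.6). Let $y$ be the preimage of $PCn$, so that $|y|\lesssim\|C(U)\|$.

The element $B=E(C-\Theta(n,y))$ is controlled, with total norm $\lesssim\|C\|_{\mathcal A}$. By (3.8), $Bn=y$ and

$$
P\big[\Theta(n,n)B+\Theta(n,Bn)\big]=PC-P\Gamma B .
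$$

Now (4.5) with $B'=1$, together with (4.4), gives the first claim.

Take a microscopic mass. The first claim gives $c_m=O_P(1+r)$. The last two terms of (4.2) are $O(N^2r)$. By Lemma 4(a),

$$
N^{-2}\operatorname{Tr}(s\Theta[s])=O_P(1+r).
$$

On the other hand, use an orthonormal basis of chiral eigenvectors of $H^2$, and let $s_u$ be the eigenvalues of $s$. Then

$$
\operatorname{Tr}(s\Theta[s])=\tfrac12\sum_{u,u'}s_us_{u'}\|\Xi(u,u')\|^2 .
\tag{4.6}
$$

By (3.6), $\|\Xi(u,u')\|\gtrsim1$ if $u$ and $u'$ have opposite chiralities and $|Hu|,|Hu'|$ are below a small constant. The remaining eigenvectors contribute $O(Nm)$ to $\operatorname{Tr}s$. The two chiralities differ by $O(1/m)$, because the index is fixed. Hence $N^{-2}\operatorname{Tr}(s\Theta[s])\gtrsim(r-K)_+^2$ for a constant $K$, and $r$ is tight. ∎

### 4.3 Observables act as scalars on the low modes

Write $p_j=p_{\eta_j}$ and $g_j=g_{\eta_j}$. Since $0\le p_j\le1$ decreases in $j$,

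$$
|(p_{j_0}-p_j)Cn|^2\le\langle Cn,(p_{j_0}-p_j)Cn\rangle\qquad(j\ge j_0).
$$

Fix $\theta$. The algebra $\mathcal C$ is separable, so we can pass to a subsequence of $N$ along which $\mathbb E\,\mathbf 1_\Omega\langle Cn,p_jCn\rangle$ converges for all $C$ and $j$. We do this for both chiralities and for the microscopic and mesoscopic masses. Then

$$
\lim_{j_0\to\infty}\ \sup_{j\ge j_0}\ \limsup_N\ \mathbb E\,\mathbf 1_\Omega|(p_{j_0}-p_j)Cn|^2=0 .
\tag{4.7}
$$

Passing to subsequences loses nothing in Theorem 1.

Average over $J$ scales:

$$
\bar g=\frac1J\sum_{j=j_0+1}^{j_0+J}g_j,\qquad \varrho=\frac1J\sum_{j=j_0+1}^{j_0+J}\frac{p_j}{N\eta_j}.
$$

Because the scales are lacunary, $\|\bar g\|\lesssim1/J$ and $\sum_jg_j^2\lesssim1$. We write $X\approx Y$ if $X-Y$ tends to zero in probability when $N\to\infty$, then $J\to\infty$, then $j_0\to\infty$. By (B),

$$
\operatorname{Tr}(H^2\varrho)\approx0,\qquad \operatorname{Tr}(\Gamma_\pm\varrho)\approx\operatorname{Tr}(P_\pm\varrho)\approx\beta V\Sigma/2 .
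\tag{4.8}
$$

The argument rests on the contrast between the two averages: $\bar g$ is small, while its derivative contains $\varrho$, which is not.

**Proposition 6.** *For a microscopic or mesoscopic mass and every $C\in\mathcal A$,*

$$
p_{j_0}Cn\approx(n,Cn)\,n,\qquad \langle n,Cn\rangle\approx\frac2{\beta V\Sigma}\operatorname{Tr}(\Gamma\varrho C).
\tag{4.9}
$$

*Proof.* By linearity we may assume $C=\Gamma_\sigma C$ with $\sigma=\pm$. Put $n'=p_{j_0}Cn$. This vector has chirality $\sigma$, and $|Hn'|\lesssim\eta_{j_0}$. Write $\varrho=\sum_u|u\rangle\langle u|$, where the $u$ are orthogonal, unnormalized common eigenvectors of $H^2$ and $P$.

*Step 1: the leading term.* Let $A$ be controlled and put $B=A\bar gC$. By (4.1) and (3.5), as $N\to\infty$,

$$
\mathcal M(B)n=\frac1J\sum_j\frac{\Theta[Ap_j]\,p_jCn-\Theta[Ag_j]\,g_jCn}{N\eta_j}+O(1/J)+o(1).
$$

The $O(1/J)$ term collects the derivatives of $A$ and $C$.

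Apply Lemma 5 at the fixed mass $\eta_j$. On events of probability tending to one, the norms $\|\Theta[Ag_j]\|/N\eta_j$ are bounded in $L^2$, uniformly in $j$. Cauchy–Schwarz and $\sum_jg_j^2\lesssim1$ then show that the terms with $g_j$ total $O_P(J^{-1/2})$. In the other terms, $\|\Theta[Ap_j]\|/N\eta_j\lesssim\Sigma_N(\eta_j)$, so (4.7) lets us replace $p_jCn$ by $n'$. Thus $\mathcal M(B)n\approx\Theta[A\varrho]\,n'$.

Now use (4.5) with $B'=1$ or $B'=p_{j_0}C$. Since $\|B\|\lesssim1/J$, Lemmas 4 and 5 make every other term negligible, including $h(\Theta(n,Bn)B')$. With (3.3) we obtain

$$
h\big(\Theta(n,B'n)A\bar gC\big)\approx\sum_u\langle Au,\Theta(B'n,n')u\rangle .
\tag{4.10}
$$

*Step 2: a sum of squares.* Put $A_1=-E\,\Theta(n,n')$. Add the instances $(A,B')=(P_\sigma,\,p_{j_0}C)$ and $(A,B')=(A_1P_\sigma,\,1)$ of (4.10). By (3.8) and (4.4), the left sides add up to $-h(\Gamma A_1P_\sigma\bar gC)=O(1/J)$.

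For the right sides, note that (3.8) gives

$$
\langle A_1u,\ (\Theta(n,n)+\Gamma)A_1u+\Theta(n,n')u\rangle=0 .
$$

Adding this identity completes the square, and we find

$$
\sum_{u\in\operatorname{Ran}P_\sigma}q(u)\approx0,\qquad q(u)=\tfrac12\|\Xi(u,n')+\Xi(A_1u,n)\|^2+|\Gamma A_1u|^2 .
\tag{4.11}
$$

*Step 3: the case $\sigma=+$.* Write $n'=cn+n^\perp$ with $(n,n^\perp)=0$. Since $|Hn|\to0$, we have $c\approx(n,Cn)$. Apply (3.7) to $n^\perp$, with $y=u$ and $w=A_1u+\bar cu$. Square and sum over $u\in\operatorname{Ran}P$. By (4.8) and (4.11), $|n^\perp|^2\operatorname{Tr}(P\varrho)\approx0$. As $\Sigma>0$, this proves the first assertion for $\sigma=+$.

*Step 4: the value of the scalar.* Still with $\sigma=+$, take $(A,B')=(E,1)$ in (4.10). Using $n'\approx cn$, (3.8) and (4.8), we get

$$
h(\bar gC)\approx\operatorname{Re}c\,\operatorname{Tr}(P\varrho).
$$

On the other hand, $GP=GH$ gives

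$$
h(\bar gC)=\operatorname{Tr}\big(\Gamma(1-p_m)\varrho C\big).
$$

Because $m\to0$, assumption (B) implies $N^{-1}\operatorname{Tr}p_m\to0$, so the term with $p_m$ drops out. This proves the second assertion for $\sigma=+$. For $\sigma=-$ both sides of it vanish, so it holds for all $C$. By summation it extends to controlled elements.

*Step 5: the case $\sigma=-$.* By (3.3), $q(u)=\langle u,C_qu\rangle$ for a controlled element $C_q$ whose generating sequence does not depend on $j_0$ or $J$. Since $P_-=\Gamma-H$, equations (4.8) and (4.11) give $\operatorname{Tr}(\Gamma\varrho C_q)\approx0$. Step 4 then gives $q(n)\approx0$. Finally, (3.6) with $y=n'$ and $w=A_1n$ yields $n'\approx0$. ∎

Let $\omega_+(C)=\mathbb E[(n,Cn)\,|\,U]$ at the microscopic mass, and let $\omega_-$ be its mirror image. Put

$$
\bar C=\omega_+(C)\Gamma_++\omega_-(C)\Gamma_- .
$$

The trace in (4.9) involves neither $m$ nor $\phi$. Hence $(n,Cn)\approx\omega_+(C)$ at both the microscopic and the mesoscopic mass. It follows that, at both masses,

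$$
N^{-1}\operatorname{Tr}\big(s(C-\bar C)\big)\approx0 .
\tag{4.12}
$$

At the microscopic mass, let $Y,Y'$ be functions of $H$ bounded by a multiple of $(H^2+m^2)^{-1/2}$. Then

$$
N^{-2}\|Y(C-\bar C)Y'\|_1\approx0 .
\tag{4.13}
$$

To prove this, split $C-\bar C=(p_{j_0}C-\bar C)+(1-p_{j_0})C$. The first part is negligible by (4.3), (4.9) and the tightness of $r$. For the second part, $\|Y(1-p_{j_0})\|_{\rm HS}\lesssim\sqrt N/\eta_{j_0}$.

### 4.4 Independence of the mass

The next lemma identifies the microscopic scale with the condensate in (B).

**Lemma 7.** *For the microscopic mass $m$ and the mesoscopic mass $m_N$, we have $c_m-c_{m_N}\to0$ in probability.*

*Proof.* By Lemma 5 and summation, it suffices to prove $h_m(C)-h_{m_N}(C)\to0$ for fixed $C$.

Let $m$ now denote either mass, and write $j=j_0$. The identity $G(1-p_j)=\Gamma(H^2+\eta_j^2)^{-1}(1-p_m)$ shows that

$$
h_m(C)-h_m(p_jC)-h_{\eta_j}(C)\to0\qquad(N\to\infty).
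$$

So it is enough to prove $h_m(p_jC)\approx0$.

Use (4.5) with $B=Ep_jPC$ and $B'=1$. Since $|Pn|=|Hn|\to0$, Proposition 6 gives $p_jPCn\approx0$. Hence $Bn\approx0$. Since $g_j^2\le p_j$, we also have $g_jPCn\approx0$.

The vector $\mathcal M(B)n$ has three contributions.

- The derivative of $E$ acts on $p_jPCn$, and is negligible.
- The derivative of $PC$ contributes $O(N^{-1}\|p_j\|_1)=O_P(\eta_j)$.
- The derivative of $p_j$ contributes
$$
-\frac{\Theta[Ep_j]\,g_jPCn+\Theta[Eg_j]\,p_jPCn}{N\eta_j}+o(1),
$$
which is negligible by the bounds in Step 1 above.

Thus the right side of (4.5) is negligible. By (3.8), its left side is

$$
h_m(p_jC)-h_m(\Gamma B)+h_m(\Theta(n,Bn)).
$$

The last two terms are negligible by (4.4) and Lemma 5. ∎

## 5 The microscopic loop equation

We now prove Theorem 1. Let $n_\pm$ be normalized pseudofermions of the two chiralities at the microscopic mass, and put

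$$
\kappa=\tfrac12\|\Xi(n_+,n_-)\|^2 .
$$

By (3.6), $\kappa$ lies between two positive constants with probability tending to one. Also $\Xi(n_\pm,n_\pm)\approx0$, because $P_\pm n_\pm\approx0$. Apply (3.3) to scalar multiples of these vectors. For scalars $z,z'$, which are real if $\beta=1$, this gives

$$
\sum_i\operatorname{Re}\big(z\,\omega_\sigma(C_i)\big)\operatorname{Re}\big(z'\omega_{\sigma'}(C_i')\big)\approx\kappa\,\mathbf 1_{\sigma\ne\sigma'}\operatorname{Re}(z\bar z').
\tag{5.1}
$$

This is the covariance of a Gaussian chiral matrix. In particular,

$$
\begin{aligned}
\sum_i\operatorname{Re}\big(\omega_\sigma(C_i)\,\omega_{\sigma'}(C_i')\big)&\approx(2-\beta)\kappa\,\mathbf 1_{\sigma\neq\sigma'},\\
\sum_i\operatorname{Re}\big(\omega_\sigma(C_i)\,\overline{\omega_{\sigma'}(C_i')}\big)&\approx\beta\kappa\,\mathbf 1_{\sigma\neq\sigma'} .
\end{aligned}
\tag{5.2}
$$

By (4.12) and (5.1), at both masses,

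$$
N^{-2}\operatorname{Tr}(s\Theta[s])\approx2\kappa N^{-2}\operatorname{Tr}(\Gamma_+s)\operatorname{Tr}(\Gamma_-s).
\tag{5.3}
$$

At the mesoscopic mass, $r\to0$. So $N^{-2}\mathcal L\ell\to0$ by Lemma 4(a). The last two terms of (4.2) are also $o_P(N^2)$, since $|\nabla\ell|\lesssim N\sqrt r$ and $|\nabla\ell_{\tilde m_f}|=O_P(N)$. Hence (5.3), (B) and Lemma 7 give

$$
c_m\approx c_{m_N}\approx\tfrac12\kappa(\beta V\Sigma)^2 .
\tag{5.4}
$$

We turn to the microscopic mass. Let $f'$ be an odd function with $|f'(H)|\lesssim(H^2+m^2)^{-1/2}$. The chirality-preserving part of $H$ is $\gamma_5H^2$. That of $f'(H)$ is therefore $\gamma_5Hf'(H)$, whose Hilbert–Schmidt norm is $O(\sqrt N)$ and so negligible. By (3.4),

$$
\nabla\ell\cdot\nabla\operatorname{Tr}f(H)=2\sum_i\operatorname{Tr}\big(kC_if'(H)C_i'^*\big).
$$

Using (4.13) and (5.2), we obtain

$$
N^{-2}\,\nabla\ell\cdot\nabla\operatorname{Tr}f(H)\approx2\beta\kappa N^{-2}\operatorname{Tr}\big(kf'(H)\big),
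\tag{5.5}
$$

$$
N^{-2}\sum_i\operatorname{Tr}(sC_isC_i'-kC_ikC_i')\approx-(2-\beta)\kappa N^{-2}\operatorname{Tr}k^2 .
\tag{5.6}
$$

Set $y_k=(NV\Sigma\lambda_k)^2$. Formula (5.5) applies to the quark determinants and to $\log F_w$. Insert (5.3)–(5.6) into (4.2), and evaluate the traces by (3.1). The result is

$$
N^{-2}\big(F_w\,\mathcal L_\chi\ell+\chi\nabla\ell\cdot\nabla F_w\big)\approx4\beta\kappa(V\Sigma)^2\,F_w\,\mathcal R_w(\theta).
\tag{5.7}
$$

The index enters through (5.3): one of the two traces contains the extra term $\beta|\nu|/m$ from the zero modes. The constant $-\beta/8$ in (2.4) comes from (5.4).

It remains to remove the random factor $\kappa$. By (4.9), $\kappa\approx\tilde\kappa$, where $\tilde\kappa$ is

$$
\Big(\frac2{\beta V\Sigma}\Big)^2\sum_i\operatorname{Tr}(\Gamma_+\varrho C_i)\operatorname{Tr}(\Gamma_-\varrho C_i'),
$$

smoothly truncated to a fixed compact subinterval of $(0,\infty)$. For fixed $j_0$ and $J$, the gradient of $\tilde\kappa$ is bounded.

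Divide (5.7) by $\tilde\kappa$. By integration by parts, the expectation of the left side is

$$
-N^{-2}\,\mathbb E\,\chi F_w\nabla\ell\cdot\nabla(1/\tilde\kappa)=O(1/N).
$$

Both sides are bounded in $L^2$ uniformly in $N$, $J$ and $j_0$. This follows from Lemma 4(a) and the boundedness of $F_w(1+r)^2$. Therefore $\mathbb EF_w\mathcal R_w(\theta)\to0$.

By Lemma 5, $R(1)$ is tight. Proposition 2 now proves Theorem 1. ∎

## 6 Application: a single-site model at every topological charge

The following model shows that (A) and (B) can hold together in every sector. Let $f\ge0$ be a smooth function on the unit circle that vanishes for $|1-z|\le\varepsilon_0/2$ and is at least 1 for $|1-z|\ge\varepsilon_0$. On the lattice with $L=1$, take

$$
S=\frac N{\alpha^2}\sum_\mu\operatorname{Re}\operatorname{tr}(1-U_\mu)+KN\sum_p\operatorname{tr}f(U_p).
\tag{6.1}
$$

**Theorem 8.** *Let the group be U(N) or Sp(N), and let $N_f=0$. For sufficiently small $\alpha$, every $\nu\in\mathbb Z$ and $K\ge K(\alpha,\nu)$, the model (6.1) satisfies (A) and (B). Its low Dirac spectrum therefore converges to the quenched chiral ensemble of index $|\nu|$.*

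*Proof.* Let $\mathbb P_0$ be the measure with $K=0$ and no constraint on the index. Under $\mathbb P_0$ the links are independent, conjugation-invariant Gross–Witten matrices at weak coupling. We use two standard facts about them [20, 21].

- We have $\|U_\mu-1\|\lesssim\alpha$ with probability tending to one.
- The normalized trace of every word converges to a constant, and a fixed deviation has probability at most $e^{-cN^2}$.

*The sector $\nu$.* Discretize a smooth SU(2) connection on the four-torus on a sufficiently fine lattice. Its overlap index then equals its continuum index [22], which we choose to be $\nu$. Its covariant shifts are matrices $W_\mu\in{\rm Sp}(k)\subset{\rm U}(2k)$, for some fixed $k$, with commutators of norm at most $\varepsilon_0/4$. We regard them as the links of a single site.

The map $U_\mu\mapsto(W_\mu\oplus1)U_\mu$ preserves Haar measure and changes the first term of (6.1) by $O(kN/\alpha^2)$. It sends the configurations with $\|U_\mu-1\|\lesssim\alpha$ to configurations on which the second term vanishes. By continuity, their index is $\nu$.

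Hence the normalizing constant of $\mathbb P$ relative to $\mathbb P_0$ is at least $e^{-K_1N}$, with $K_1$ independent of $K$. So (A) fails with probability at most $e^{(K_1-K)N}$, and $d\mathbb P/d\mathbb P_0\le e^{K_1N}$.

On $\Omega_1$, $\Sigma_N(\eta)$ is a uniform limit of normalized traces of polynomials. It therefore has the same deterministic limit $\sigma(\eta)$ under $\mathbb P$ and $\mathbb P_0$. We show that $\sigma(\eta)\asymp1/\alpha$ for small $\eta$, which gives (B) along a subsequence of masses.

*The condensate.* Work under $\mathbb P_0$ at a fixed mass $\eta$. Since $H=0$ at $U=1$, we have $\|H\|\lesssim\alpha$, so Lemma 3 applies to every chiral unit vector. Also $\|Q\|\lesssim1/\alpha$. The proof of Lemma 5, with the last assertion of Lemma 4, gives

$$
|N^{-1}\operatorname{Tr}(kC)|\lesssim\alpha^{-1}\|C(U)\|+\|\partial C\|_U+o_P(1).
\tag{6.2}
$$

Here $\|\partial C\|_U$ is the infimum of $\sum_j\|L_j(U)\|\|R_j(U)\|$ over expansions of the derivative at $U$. The implied constant is independent of $\alpha$ and $\eta$.

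The substitution $U_\mu\mapsto U_\mu^*$ preserves $\mathbb P_0$ and conjugates $H$ by $\gamma_5$. The chirality-preserving part of $k$ has norm at most one. So $N^{-1}\operatorname{Tr}(kb)$ is $O(1)+o_P(1)$ for each constant $b\in\mathfrak B$. Applying (6.2) to $C_i-C_i(1)$ and $C_i'-C_i'(1)$, we find

$$
N^{-2}\operatorname{Tr}(k\Theta[k])=O(1)+o_P(1).
$$

Next,

$$
N^{-1}\nabla S\cdot\nabla P=c\,\alpha^{-2}\sum_\mu\partial_{\mu,(U_\mu-U_\mu^*)/2}P=c\,\alpha^{-2}(H+Z),
$$

where $c=1$ for U(N) and $c=2$ for Sp(N). The remainder $Z$ vanishes to second order at $U=1$, so $\|Z(U)\|\lesssim\alpha^2$ and $\|\partial Z\|_U\lesssim\alpha$. The term $\Delta P$ contributes $O(1/\alpha)$ to $c_\eta$, by (6.2). Since $kH=1-p_\eta$,

$$
c_\eta=c\,\alpha^{-2}\big[8-\beta\eta\,\sigma(\eta)+O(\alpha)\big]+o_P(1).
$$

By (4.2) and Lemma 4(a), $c_\eta=N^{-2}\operatorname{Tr}(s\Theta[s])+o_P(1)$. By (4.6) and (3.6), this is comparable to $\sigma(\eta)^2$. We conclude first that $\sigma(\eta)\lesssim1/\alpha$, and then that $\sigma(\eta)\gtrsim1/\alpha$ for small $\eta$. ∎

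## 7 Conclusions and discussions

Under (A) and (B), the microscopic spectrum of the large-$N$ overlap operator is that of chiral RMT, and its scale is the condensate itself. The distributions of individual eigenvalues computed from (2.1), as in [3, 4], are therefore the exact limiting laws in the gauge theory.

The proof has three further consequences under the same assumptions.

- There are exactly $|\nu|$ zero modes with probability tending to one, since the limit has no point at zero.
- By (4.13), an observable in $\mathcal A$ acts asymptotically as a scalar on the modes of one chirality with $\lambda=O(1/N)$. Such observables cannot distinguish a topological zero mode from a near-zero mode of the same chirality.
- Reweighting to massless quarks gives the tilted law in the proof of Proposition 2. By (2.5), for given $\beta$ it depends only on $N_f+\beta|\nu|/2$. This is flavor–topology duality.

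Several questions remain. We have not proved (A) or (B) for the Wilson action, and our unconditional example is quenched. The theorem takes $N\to\infty$ at fixed volume, so it does not cover SU(2) or SU(3) in the infinite-volume limit. Small plaquettes are used only for the gap of $H_W$ and for Lemma 3. A version of that lemma for all gapped configurations would be the main step toward the regime simulated in [7].

## Appendix A: Proof of Lemma 3

Suppose that the lemma fails. Choose counterexamples along which the plaquette deviations, $|Hn|$ and the ratio of the right side to the left side all tend to zero. After normalizing the vectors as below, pass to a Hilbert space ultraproduct. The bounded operators of Section 3 and the bounded bilinear map $\Xi$ pass to this limit. There the $T_\mu$ are commuting unitaries.

**Null vectors.** In the joint spectral representation $T_\mu=e^{ip_\mu}$,

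$$
H^2=\frac12\Big(1+\frac{b(p)}{\sqrt{b(p)^2+\sum_\mu\sin^2p_\mu}}\Big),\qquad b(p)=\sum_\mu(1-\cos p_\mu)-M .
$$

Since $0<M<2$, this vanishes only at $p=0$. So $Hu=0$ implies $T_\mu u=u$ and $H_Wu=-M\gamma_5u$.

Let $y$ and $n$ be null vectors of negative and positive chirality. Between them, $\partial H_W$ on the link $(x,\mu)$ reduces to $\gamma_5\gamma_\mu X$ at the site $x$, and $\partial P=\partial H_W/2M$. Up to a common sign and the convention for $e_\mu$,

$$
\Xi_{x,\mu}(y,n)=\frac1{2M}\,y_x\,e_\mu\,n_x^* .
$$

For null vectors $u,u'$, the spin matrix $u_x^*u_x'$ does not depend on $x$.

**Fierz identities.** For a quaternion $Z$,

$$
\sum_\mu e_\mu^*Ze_\mu=4\operatorname{Re}Z,\qquad \sum_\mu e_\mu Ze_\mu=-2\bar Z .
$$

For a complex $2\times2$ matrix, the right sides are $2\operatorname{tr}Z$ and $-2\epsilon Z^T\epsilon^{-1}$, where $\epsilon=i\sigma_2$. Let $y,w$ be null of negative chirality and $n,n'$ null of positive chirality. The first identity gives, for a constant $\kappa_0>0$,

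$$
\langle\Xi(y,n),\Xi(w,n')\rangle=\kappa_0\operatorname{Re}\big[(y,w)\overline{(n,n')}\big].
\tag{A.1}
$$

The second gives

$$
|\langle\Xi(y,n)^*,\Xi(w,n)\rangle|\le\tfrac12\kappa_0|y||w||n|^2 .
\tag{A.2}
$$

For quaternions, the factor $\frac12$ is the ratio of the two Fierz coefficients. In the complex case, each site contributes

$$
-2\operatorname{Re}\operatorname{tr}\big(\epsilon\,w_x^T(\bar n_x\epsilon^{-1}n_x^*)\,y_x\big),
$$

apart from the factor $(2M)^{-2}$. The norm of $\bar n_x\epsilon^{-1}n_x^*$ is the product of the two singular values of $n_x$, which is at most $|n_x|^2/2$.

**Conclusion.** For (3.6), normalize $|y|+|w|=1$. In the limit, $y$ and $w$ are null of negative chirality and $\Xi(n,y)+\Xi(w,n)=0$. But (A.1) and (A.2) bound the squared norm of this sum below by $\kappa_0(|y|^2+|w|^2-|y||w|)>0$.

For (3.7), use homogeneity to normalize $|y|=|n'|=1$. Then $w$ is bounded, by (3.6). In the limit, (A.1) gives

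$$
\|\Xi(y,n')+\Xi(w,n)\|^2=\kappa_0(1+|w|^2)>0,
$$

which is again a contradiction. ∎

## Appendix B: Proof of Lemma 4

For $\chi$ take a smooth function of $\sum_p\operatorname{tr}f_0(U_p)$. Here $f_0\ge0$ is smooth, vanishes for $|1-z|\le\varepsilon_0$, and is at least 1 for $|1-z|\ge3\varepsilon_0/2$. The index is locally constant on $\Omega$, so fixing it creates no boundary terms.

For a density $e^{-\mathcal V}$ and a vector field $v$ compactly supported in $\Omega$, put $\delta v=\operatorname{div}v-v\cdot\nabla\mathcal V$. The integrated Bochner formula gives

$$
\mathbb E(\delta v)^2\le\mathbb E\big[|\nabla v|^2+(\operatorname{Ric}+\nabla^2\mathcal V)(v,v)\big].
\tag{B.1}
$$

In the invariant frame, $|\nabla v|^2\lesssim\sum_{a,b}(\partial_bv_a)^2+N|v|^2$. From (2.2) and (4.1),

$$
|\operatorname{Ric}(v,v)|+|\nabla^2S(v,v)|\lesssim N|v|^2,\qquad |\nabla^2\ell_m(v,v)|\lesssim\frac{|v|^2}{m^2},\qquad |v\cdot\nabla\ell_m|\lesssim\frac{\|v\|_1}m .
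\tag{B.2}
$$

**Part (a).** We have $|\nabla\ell|+|\nabla r|\lesssim N\sqrt r$ and

$$
\partial_b\partial_a\ell=\operatorname{Tr}(k\,\partial_b\partial_aP)+\operatorname{Tr}(s\,\partial_bP\,s\,\partial_aP)-\operatorname{Tr}(k\,\partial_bP\,k\,\partial_aP).
$$

By (3.2),

$$
\sum_{a,b}\operatorname{Tr}(Y\,\partial_bP\,Y\,\partial_aP)^2\lesssim\|Y\|_{\rm HS}^4,\qquad \sum_{a,b}\operatorname{Tr}(k\,\partial_b\partial_aP)^2\lesssim N\|k\|_{\rm HS}^2 .
$$

Apply (B.1) with $\mathcal V=\mathcal V_0$ and $v=\chi\nabla\ell/(1+r)$. This gives $\mathbb E(\delta v)^2\lesssim N^4\,\mathbb E[r/(1+r)]$. Since $\delta v$ differs from $\mathcal L_\chi\ell/(1+r)$ by $O(N^2r/(1+r)^2)$, part (a) follows.

**Part (b).** Condition on $\phi$. The law of $U$ then has potential

$$
\mathcal V=\mathcal V_0-\tfrac12\ell_m+\tfrac12\langle\phi,P\phi\rangle .
$$

Take $v_a=\langle Bn,\partial_aP\,B'n\rangle$. This is the anti-Hermitian part of $\Xi(Bn,B'n)$, so $\|v\|_1\lesssim|Bn||B'n|$. By (3.4),

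$$
(v\cdot\nabla P)\phi=Z\phi,\qquad Z=\Theta(n,B'n)B+\Theta(n,Bn)B' .
$$

Since $\partial P=P\,\partial P+\partial P\,P$, direct differentiation gives

$$
\begin{aligned}
N^{-1}\delta v={}&\langle\mathcal M(B)n,B'n\rangle+\langle Bn,\mathcal M(B')n\rangle+\langle Bn,QB'n\rangle\\
&-N^{-1}\langle P\phi,Z\phi\rangle+O(|Bn||B'n|).
\end{aligned}
$$

The last term comes from the determinants and is bounded using (B.2).

By (3.2), $|\nabla(\chi v)|^2\lesssim N\|B\|_{\mathcal A}^2\|B'\|_{\mathcal A}^2$. Thus (B.1) yields

$$
\mathbb E\big[\delta(\chi v)^2\,\big|\,\phi\big]\lesssim(N^2+|\phi|^2)\,\|B'\|^2\,\mathbb E\big[\mathbf 1_\Omega|Bn|^2\,\big|\,\phi\big]+N\|B\|_{\mathcal A}^2\|B'\|_{\mathcal A}^2 .
$$

It remains to replace $N^{-1}\langle P\phi,Z\phi\rangle$ by $h(Z)$. Fix $A\in\mathcal A$ and condition on $U$. The Gaussian quadratic form $N^{-1}\langle P\phi,A\phi\rangle$ has mean $h(A)$. Since $\|G^{1/2}P\|\le1$, its centered $L^4$ norm is

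$$
\lesssim N^{-1}\|AG^{1/2}\|_{\rm HS}\lesssim\sqrt r\;\mathbb E(|An|^2\,|\,U)^{1/2},
$$

by (4.3). Apply this with $A=C_iB$ and $A=C_iB'$. Their coefficients in $Z$ are bounded by $|B'n|$ and $|Bn|$, respectively. Summing over $i$ proves the bound on $\mathcal E$.

If $N_f=0$ and $m$ is fixed, the determinant term is $O(1/N)$, the right side of (B.1) is $O(N)$, and $r\to0$. All the errors then vanish in the limit. ∎

## Appendix C: The group SU(N)

Keep the algebra $\mathcal A$, the tensor $\Xi$ and Lemma 3 of U(N). Removing the generator $i/\sqrt N$ adds the term

$$
-N^{-1}\sum_e\langle y,J_en\rangle\langle y',J_en'\rangle,\qquad J_e=\partial_{e,i}P\in\mathcal A,
$$

to (3.4). The operator $Q$ remains controlled up to $O(1/N)$, and all upper bounds remain valid. The extra term enters in four places.

- In (3.5) it is an operator of norm $O(\|Y\|/N)$.
- In (4.5) it contributes $O(N^{-2}|P\phi||\phi|\,\|B\|\|B'\|)$. This is absorbed in $\Lambda\mathcal E$, because $\mathbb E|P\phi|^2\lesssim N$.
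- In (4.2) it contributes $O(Nr)$.
- In (5.5) it contributes $N^{-3}\operatorname{Tr}(kJ_e)\operatorname{Tr}(f'(H)J_e)$. This is $O_P(N^{-1/2})$ by Lemma 5 and Cauchy–Schwarz.

All four are negligible, so the proof of Theorem 1 applies to SU(N).
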